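# Sharp Error Bounds for Principal Factor Approximation of the False Discovery Proportion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan, Han & Gu (2012) approximate the false discovery proportion (FDP) of $p$ correlated normal tests by a function of the leading principal factors. Their theorem is a limit at a fixed threshold, and it requires the residual dependence to decay polynomially in $p$. We prove a finite-sample inequality for the same approximation, valid for every correlation matrix, mean vector, threshold and number of factors. If $\lambda$ is the largest discarded eigenvalue, the probability of making at least $r$ discoveries with an approximation error above $\varepsilon$ is at most $C\varepsilon^{-3/2}\{\lambda\log(ep/r)/r\}^{1/2}$. The residual variances may be arbitrarily small. A matching lower bound shows that both exponents and the logarithm are sharp. We also replace the polynomial condition for almost sure convergence by an exact series test. In particular, using at least $(\log p)^\gamma$ principal factors guarantees the strong law for every Gaussian sequence if and only if $\gamma>3$.

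## 1 Introduction

Large scale studies in genetics, imaging and finance test thousands of hypotheses with correlated statistics. The false discovery rate (FDR) of Benjamini & Hochberg (1995) averages the false discovery proportion over replications of a study. Efron (2007, 2010) emphasized that correlation can put the FDP of the study at hand far from this average. Even the average is delicate: Dobriban (2026), Lei (2026) and Wei (2026) show that Gaussian dependence can inflate the FDR of the Benjamini–Hochberg procedure, and they quantify the inflation.

Fan, Han & Gu (2012), abbreviated FHG below, introduced principal factor approximation (PFA). It replaces the numbers of false and total discoveries by their conditional means given the first $k$ principal components of the noise. Let $\lambda_1\ge\cdots\ge\lambda_p$ be the eigenvalues of the correlation matrix. Their Theorem 1 states that, at a fixed threshold, the resulting error in the FDP tends to zero almost surely if

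$$
\text{(C0)}\qquad p^{-1}(\lambda_{k+1}^2+\cdots+\lambda_p^2)^{1/2}=O(p^{-\delta})\quad\text{for some }\delta>0 .
$$

Fan & Han (2017) extended the method to estimated covariance matrices. Chen & Doerge (2014) proved strong laws under additional homogeneity conditions on the decomposition. Azriel & Schwartzman (2015) characterized when the empirical distribution of correlated standard normal variables converges, and studied its approximation by random normal mixtures.

In this paper we determine the worst-case accuracy of PFA. Theorem 1 bounds its error for all covariance matrices, signals and thresholds, including the vanishing thresholds needed for sparse signals. Theorem 2 shows that the bound is attained up to constants. Theorem 3 gives the exact replacement for (C0) in the strong law.

Section 2 sets up the problem and describes the difficulties. Section 3 presents the results and compares them with earlier work, and Section 4 discusses their scope. Proofs are in the Appendix.

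## 2 Motivation of the Study

Let $(Z_1,\dots,Z_p)^T\sim N(\mu,\Sigma)$, where $\Sigma$ is a possibly singular correlation matrix. We test $H_{0i}:\mu_i=0$, and $p_1$ of these hypotheses are false. For $t\in(0,1)$ put $z=-\Phi^{-1}(t/2)$ and $I_i=I(|Z_i|\ge z)$. Then

$$
R(t)=\sum_{i=1}^pI_i,\qquad V(t)=\sum_{i:\mu_i=0}I_i,\qquad \mathrm{FDP}(t)=V(t)/R(t),
$$

with $0/0=0$, and $\mathrm{FDR}(t)=E\,\mathrm{FDP}(t)$.

Consider a decomposition

$$
Z_i=\mu_i+\eta_i+K_i,\qquad \eta_i=b_i^TW, \tag{1}
$$

where $W\sim N_k(0,I)$ is independent of $K\sim N_p(0,A)$. Write $\sigma_i^2=A_{ii}$ and $a_i=1/\sigma_i$, and let $\lambda$ be the largest eigenvalue of $A$. For *principal factors*, $W$ consists of the first $k$ standardized principal components of $Z-\mu$. In that case

$$
\lambda=\lambda_{k+1}\le p/(k+1), \tag{2}
$$

and the left side of (C0) is $\|A\|_F/p\ge\lambda/p$.

Let $q_i=E(I_i\mid W)$. If $\sigma_i=0$ then $q_i=I_i$, and otherwise

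$$
q_i=\Phi\big(a_i(\mu_i+\eta_i-z)\big)+\Phi\big(a_i(-\mu_i-\eta_i-z)\big).
$$

The approximation in Theorem 1 of FHG is

$$
F(t)=\tilde V(t)/\tilde R(t),\qquad \tilde V(t)=\sum_{i:\mu_i=0}q_i,\qquad \tilde R(t)=\sum_{i=1}^pq_i .
$$

We often drop the argument $t$. The letters $c$ and $C$ denote positive absolute constants.

Two features of applications call for a finer theory. First, signals are sparse. If $p_1=o(p)$ and $R$ is of order $p$, then $\mathrm{FDP}\ge1-p_1/R\to1$. Useful thresholds therefore give $R=o(p)$, and errors of size $o(p)$ in the counts are too large to be informative.

Second, residual variances can be very small, as happens when $\Sigma$ is a sample correlation matrix and $k$ is near its rank. The conditional dependence of the $I_i$ is governed by the correlations $a_ia_jA_{ij}$, whereas (C0) restricts only the covariances $A_{ij}$.

**Example 1: [Small Residuals]** Let $U$, $U'$, $G$ be independent standard normal variables, let $0<\sigma^2<1/2$, and put $\eta=(1-\sigma^2)^{1/2}U$. Take $p/4$ null statistics equal to $\eta+\sigma G$ and $p/4$ equal to $\eta-\sigma G$. The other $p/2$ statistics equal $U'$ plus a large mean. The first two principal factors are $U'$ and $U$, and $\lambda=\|A\|_F=p\sigma^2/2$. Thus (C0) holds when $\sigma^2=p^{-\delta}$, although the null residuals are perfectly correlated.

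Suppose the signals are rejected and $|\eta|+\sigma/2\le z\le|\eta|+\sigma$. Then $\mathrm{FDP}=0$ if $|G|<1/2$, and $\mathrm{FDP}\ge1/3$ if $|G|\ge1$. Both events have probability above $0.3$. So any function of $W$ misses the FDP by at least $1/6$ with conditional probability above $0.3$.

The example shows how a strong law must be read. At a fixed $t$, an error of $1/6$ has probability at least of order $p^{-\delta/2}$. For $\delta\le2$ it occurs infinitely often if the experiments for different $p$ are independent. Also, if the signals are deleted, then $F=1$, while $\mathrm{FDP}=0$ with probability tending to $1-t$. We therefore state strong laws for initial segments of one infinite sequence, and for the FDP we work on the event $\liminf R/p>0$. The proof in FHG likewise applies a strong law for sequences and divides by $R/p$.

## 3 Approximating False Discovery Proportion

### 3.1 A Finite-Sample Bound

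For $1\le r\le p$ define

$$
\Delta=\frac{\lambda\log(ep/r)}{r}.
$$

**Theorem 1.** *For every $\Sigma$, $\mu$ and decomposition (1), and all $t\in(0,1)$, $1\le r\le p$ and $0<\varepsilon\le1$,*

$$
P\big\{|\mathrm{FDP}(t)-F(t)|>\varepsilon,\ R(t)\ge r\big\}\le C\,\varepsilon^{-3/2}\Delta^{1/2}. \tag{3}
$$

*If $a_i\le a$ whenever $\sigma_i>0$, the probability is also at most $8a^2\lambda/(\varepsilon^2r)$. Both bounds remain true with $\tilde V(t)/R(t)$ in place of $F(t)$.*

The mean error has a cube-root rate, and the FDR is approximated at a faster one.

**Corollary 1.** *In the setting of Theorem 1,*

$$
E\big[|\mathrm{FDP}-F|\,I(R\ge r)\big]\le C\Delta^{1/3},\qquad
|\mathrm{FDR}-EF|\le C\Delta^{1/2}+P(\tilde R<r).
$$

By (2), PFA is consistent on $\{R\ge r\}$, with a bound that is uniform in $\Sigma$, $\mu$ and $t$, as soon as

$$
k\gg(p/r)\log(ep/r). \tag{4}
$$

When $r$ is proportional to $p$, any $k\to\infty$ suffices and the error is $O_P(k^{-1/3})$. When $\lambda_{k+1}$ is bounded, $r\gg\log p$ discoveries suffice.

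The next result shows that no function of the principal factors does better in the worst case.

**Theorem 2.** *Let $k\le p/2$ and $r\le p/4$ be positive integers. Put $\Delta_*=p\log(ep/r)/(kr)$ and suppose $\Delta_*^{1/3}\le\varepsilon\le1$. There are a correlation matrix with $\lambda_k>\lambda_{k+1}=p/(5k)$ and a mean vector with $p_1=r$ such that, at $t=r/p$, every measurable function $\psi$ of the $k$ principal factors satisfies*

$$
P\big\{|\mathrm{FDP}(t)-\psi(W)|\ge\varepsilon/180,\ R(t)\ge r\big\}\ge c\,\varepsilon^{-3/2}\Delta_*^{1/2}.
$$

Here $\Delta=\Delta_*/5$, so the lower bound matches (3) in $\varepsilon$, $\lambda$, $r$ and $p$. Taking $\varepsilon=\Delta_*^{1/3}$ shows that the cube-root rate is exact. It also shows that no fixed multiple of $(p/r)\log(ep/r)$ factors can replace (4).

### 3.2 Almost Sure Convergence

Let $Z_1,Z_2,\dots$ be a jointly Gaussian sequence with unit variances. For each $p$, take a decomposition (1) of its first $p$ terms. The factors, their number $k_p$ and the residual covariance $A_p$ may all change with $p$.

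**Theorem 3.** *Fix $t\in(0,1)$ and a positive nonincreasing sequence $(\theta_p)$. Consider the condition*

$$
\text{(C1)}\qquad \sum_{p\ge2}\frac{(\theta_p\log p)^{1/2}}{p}<\infty .
$$

*(i) Suppose (C1) holds and the largest eigenvalue of $A_p$ is at most $p\theta_p$ for large $p$. Then $(V-\tilde V)/p\to0$ and $(R-\tilde R)/p\to0$ almost surely. Hence $\mathrm{FDP}(t)-F(t)\to0$ almost surely on $\{\liminf R/p>0\}$.*

*(ii) Suppose (C1) fails. There are a Gaussian sequence and numbers $k_p\sim(\log_2p)^3$ of principal factors with $\|A_p\|_F\le p\theta_p$ such that, almost surely,*

$$
\liminf R/p>0\qquad\text{and}\qquad\limsup|\mathrm{FDP}(t)-F(t)|>0 .
$$

Part (i) uses the spectral norm and part (ii) uses the larger Frobenius norm, so (C1) is exact for both. In particular, $p^{-\delta}$ in (C0) can be replaced by $(\log p)^{-\gamma}$ if and only if $\gamma>3$. By (2), the requirement $k_p\ge(\log p)^\gamma$ guarantees the strong law for every Gaussian sequence if and only if $\gamma>3$.

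Since $q_i\ge2\Phi(-a_iz)$, the event in (i) has probability one whenever a fixed fraction of the $\sigma_i$ stay bounded away from zero.

### 3.3 Data-Driven Thresholds

Example 1 shows that the supremum of the error over thresholds need not tend to zero, even under (C0). The set of bad critical values is nevertheless short.

**Proposition 1.** *In the setting of Theorem 1, let $\mathcal B$ be the set of $z>0$ at which $|\mathrm{FDP}-F|>\varepsilon$ and $R\ge r$, where $t=2\Phi(-z)$. Its Lebesgue measure satisfies*

$$
E\big(|\mathcal B|\mid W\big)\le C\varepsilon^{-3/2}(\lambda/r)^{1/2}.
$$

For fixed $\varepsilon<1/6$, Example 1 attains the order $(\lambda/r)^{1/2}$. Suppose a critical value is chosen from the data in any way and then increased by an independent uniform variable on $[0,h]$. By Proposition 1, it falls in $\mathcal B$ with probability at most $Ch^{-1}\varepsilon^{-3/2}(\lambda/r)^{1/2}$.

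### 3.4 Relation with Other Results

The closest earlier rate comes from the variance calculation in FHG. Under (C0) and on $\{R\ge p^{1-\beta}\}$, that calculation leads to the order $p^{\beta-\delta/2}$; see Fan & Han (2017). It treats certain coefficients involving $a_ia_j$ as uniformly bounded, which is justified when the $a_i$ are bounded. In that case Theorem 1 gives the order $p^{(\beta-\delta)/2}$. With no bound on the $a_i$, (3) still extends the range of consistency from $\beta<\delta/2$ to $\beta<\delta$.

Under (C0) alone, the exponent $\delta/2$ is not attainable. The correct one is $2\delta/5$.

**Proposition 2.** *Let $\varrho=\|A\|_F/p$. For every $\Sigma$, $\mu$, $t$, decomposition (1) and $x>0$,*

$$
P\big\{R\,|\mathrm{FDP}-F|>x\,p\,\varrho^{2/5}\big\}\le C/x .
$$

*Thus (C0) gives the rate $O_P(p^{-2\delta/5})$ when $R$ is of order $p$. For $0<\delta\le5/6$ this rate cannot be improved.*

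Without factors, Azriel & Schwartzman (2015) showed that weak correlation is necessary and sufficient for convergence of the empirical distribution. The same dichotomy holds after conditioning, for each individual sequence of decompositions.

**Proposition 3.** *Fix $t\in(0,1)$ and let $p_1=o(p)$. Then $(V-\tilde V)/p\to0$ in probability if and only if $\lambda/p\to0$.*

Other work obtains finer conclusions for more structured models. Delattre & Roquain (2016), Kluger & Owen (2021) and Mei, Yu & Jiang (2022) derive limit laws or variance expansions under weak dependence or mixing conditions. Sun (2026) obtains limits uniform in the threshold for finitely many factors and independent residuals with variances bounded below. Theorems 1 and 3 need neither such structure nor the homogeneity conditions of Chen & Doerge (2014).

## 4 Discussion

The worst-case accuracy of PFA is determined by $\lambda_{k+1}\log(ep/r)/r$. Small residual variances do not destroy consistency, because a statistic with a small residual contributes appreciable error only when its conditional mean is near the critical value. They do slow the rate from a square root to a cube root.

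Like Theorem 1 of FHG, our results concern the approximation at the realized factors. Estimating $W$ or $\Sigma$ adds an error that is not studied here. The constants have not been optimized.

## 5 Appendix

We use two known inequalities.

**Nazarov's inequality** (Nazarov 2003; Chernozhukov, Chetverikov & Kato 2017). If $Y_1,\dots,Y_n$ are jointly Gaussian with unit variances and arbitrary means, then for $y>0$,

$$
P\big(0<\max_jY_j\le y\big)\le y\big(\sqrt{2\log n}+2\big). \tag{5}
$$

**Gaussian Hölder inequality** (Chen, Dafnis & Paouris 2015, Theorem 1(i)). If $X$ is a centered Gaussian vector with unit variances and covariance matrix $\preceq\kappa I$, then for nonnegative measurable $g_i$,

$$
E\prod_ig_i(X_i)\le\prod_i\{Eg_i(X_i)^\kappa\}^{1/\kappa}. \tag{6}
$$

Put $v_i=q_i(1-q_i)$. For $\sigma_i>0$ put $u_{i\pm}=a_i\{\pm(\mu_i+\eta_i)-z\}$, and define

$$
f=\sum_{i:\sigma_i>0}a_i\{\phi(u_{i+})+\phi(u_{i-})\}.
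$$

Given $W$, we have $f=-\partial\tilde R/\partial z$ except at finitely many $z$. Since $\Phi(u)\{1-\Phi(u)\}\le e^{-u^2/2}/2$,

$$
v_i\le\tfrac12\big(e^{-u_{i+}^2/2}+e^{-u_{i-}^2/2}\big),\qquad \sum_{i:\sigma_i>0}a_iv_i\le\sqrt{\pi/2}\,f. \tag{7}
$$

Let $\omega_1,\dots,\omega_p$ be functions of $W$ with $|\omega_i|\le1$. Write $D_J=\sum_{i\in J}\omega_i(I_i-q_i)$, and write $D$ for the sum over all indices. Indices with $\sigma_i=0$ contribute nothing.

The first lemma uses the classical Hermite expansion, as in Efron (2010) and Azriel & Schwartzman (2015).

**Lemma 1.** *If $\sigma_i>0$ for all $i\in J$, then*

$$
E(D_J^2\mid W)\le\min\Big\{\lambda\sum_{i\in J}a_i^2v_i,\ \sum_{i,j\in J}a_ia_j|A_{ij}|(v_iv_j)^{1/2}\Big\}.
$$

**Proof of Lemma 1:** Fix $W$, and let $\Gamma=(a_ia_jA_{ij})_{i,j\in J}$. Expand $\omega_i(I_i-q_i)$ in orthonormal Hermite polynomials of $a_iK_i$, with coefficients $c_{im}$, $m\ge1$. Then $\sum_mc_{im}^2\le v_i$ and

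$$
E(D_J^2\mid W)=\sum_{m\ge1}\sum_{i,j\in J}c_{im}c_{jm}\Gamma_{ij}^m .
$$

The second bound follows from $|\Gamma_{ij}|^m\le|\Gamma_{ij}|$ and the Cauchy–Schwarz inequality.

For the first, $\Lambda=\lambda\,\mathrm{diag}(a_i^2)$ satisfies $\Lambda-\Gamma\succeq0$. The entrywise power $\Gamma^{\circ(m-1)}$ is nonnegative definite with unit diagonal. By the Schur product theorem, $\Lambda-\Gamma^{\circ m}=(\Lambda-\Gamma)\circ\Gamma^{\circ(m-1)}\succeq0$. Summing over $m$ gives the bound. ∎

**Lemma 2.** *For $x>0$, $P(|D|>x\mid W)\le6\lambda^{1/2}f\,x^{-3/2}$.*

**Proof of Lemma 2:** Assume $\lambda>0$, since otherwise $D=0$. Let $h=(\lambda/x)^{1/2}$, $J=\{i:0<\sigma_i\le h\}$ and $J'=\{i:\sigma_i>h\}$. Since $E(|I_i-q_i|\mid W)=2v_i$, Markov's inequality gives

$$
P(|D_J|>x/2\mid W)\le\frac4x\sum_{i\in J}v_i\le\frac{4h}x\sum_{i\in J}a_iv_i .
$$

By Lemma 1 and Chebyshev's inequality,

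$$
P(|D_{J'}|>x/2\mid W)\le\frac{4\lambda}{hx^2}\sum_{i\in J'}a_iv_i .
$$

Both coefficients equal $4\lambda^{1/2}x^{-3/2}$. Add the two bounds and use (7). ∎

The next lemma shows that $f$ is small on average when few discoveries are expected. Its proof combines (5) with the random sampling idea of Clarkson & Shor (1989).

**Lemma 3.** *For $s\ge1$,*

$$
E\big[f\,I(\tilde R\le s)\big]\le4s\big\{\sqrt{2\log(1+p/s)}+2\big\}.
$$

**Proof of Lemma 3:** For each of the $2p$ pairs $\alpha=(i,\pm)$, put

$$
Y_\alpha=\pm(\mu_i+\eta_i)-z+\sigma_i\xi_\alpha ,
$$

where the $\xi_\alpha$ are independent standard normal variables, independent of $W$. The $Y_\alpha$ are jointly Gaussian with unit variances, and they are independent given $W$. Let $\pi_\alpha(y)=P(Y_\alpha>y\mid W)$. Then $\sum_\alpha\pi_\alpha(0)=\tilde R$ almost surely.

Form a random set $\mathcal S$ by keeping each $\alpha$ with probability $\nu=1/(2s)$, independently of everything else. Then

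$$
P(Y_\alpha\le y\text{ for all }\alpha\in\mathcal S)=E\,\Pi(y),\qquad \Pi(y)=\prod_\alpha\{1-\nu\pi_\alpha(y)\}.
$$

Apply (5) given $\mathcal S$, and then Jensen's inequality with $E|\mathcal S|=p/s$. For $y>0$ this gives

$$
E\,\frac{\Pi(y)-\Pi(0)}{y}\le\sqrt{2\log(1+p/s)}+2. \tag{8}
$$

The function $\Pi$ is nondecreasing. If $\sigma_i=0$, then $Y_\alpha\ne0$ almost surely, so $\pi_\alpha$ is constant near zero. Hence $\Pi$ is almost surely differentiable at zero, and $-\sum_\alpha\pi_\alpha'(0)=f$. On $\{\tilde R\le s\}$,

$$
\Pi'(0)=-\nu\sum_\alpha\pi'_\alpha(0)\prod_{\alpha'\ne\alpha}\{1-\nu\pi_{\alpha'}(0)\}\ge\nu f(1-\nu\tilde R)\ge\frac f{4s}.
$$

Let $y\downarrow0$ in (8) and apply Fatou's lemma. ∎

**Proof of Theorem 1:** Take $\omega_i=I(\mu_i=0)-F$. Since $\tilde V-F\tilde R=0$,

$$
D=V-FR=R(\mathrm{FDP}-F). \tag{9}
$$

Put $M=\max(\tilde R,r)$ and

$$
\mathcal E=\{|\mathrm{FDP}-F|>\varepsilon,\ \max(R,\tilde R)\ge r\}.
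$$

If $\max(R,\tilde R)\ge r$ and $|R-\tilde R|\le M/2$, then $R\ge M/2$. Therefore

$$
\mathcal E\subset\{|D|>\varepsilon M/2\}\cup\{|R-\tilde R|>M/2\}. \tag{10}
$$

Apply Lemma 2 to both events, using unit weights for the second. This yields

$$
P(\mathcal E\mid W)\le34\,\varepsilon^{-3/2}\zeta,\qquad \zeta=\lambda^{1/2}fM^{-3/2}. \tag{11}
$$

Let $\ell=\log(ep/r)$. For $s\ge r$, the bound in Lemma 3 is at most $14s\sqrt\ell$. Hence

$$
E\zeta=\frac32\lambda^{1/2}\int_r^\infty s^{-5/2}E\big[fI(\tilde R\le s)\big]\,ds\le42\,\Delta^{1/2}. \tag{12}
$$

This proves (3).

If the finite $a_i$ are at most $a$, Lemma 1 bounds the conditional variances of $D$ and $R$ by $a^2\lambda M$. Chebyshev's inequality in (10) then gives $8a^2\lambda/(\varepsilon^2r)$.

For $\tilde V/R$, repeat the argument on $\{R\ge r\}$ with $\omega_i=I(\mu_i=0)$. ∎

**Proof of Corollary 1:** The first claim follows by integrating $\min(1,C\varepsilon^{-3/2}\Delta^{1/2})$ over $\varepsilon$.

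For the second, work on $\{\tilde R\ge r\}$. By (9),

$$
\mathrm{FDP}-F=D/\tilde R+(\mathrm{FDP}-F)(1-R/\tilde R),
$$

and $E(D\mid W)=0$. Put $X_1=|\mathrm{FDP}-F|\le1$ and $X_2=|1-R/\tilde R|$. By (11) and Lemma 2, each exceeds $x$ with conditional probability at most $C\zeta x^{-3/2}$. So $P(X_1X_2>y\mid W)$ is at most $C\zeta y^{-3/4}$ for $y\le1$, and at most $C\zeta y^{-3/2}$ for $y>1$. Integration gives $|E(\mathrm{FDP}\mid W)-F|\le C\zeta$. Now use (12), and bound the error by one on $\{\tilde R<r\}$. ∎

**Proof of Theorem 2:** Let $\ell=\log(ep/r)$, and put

$$
b=\lceil\varepsilon r\rceil,\qquad m=\lfloor p/(4b)\rfloor,\qquad\sigma^2=p/(10kb).
$$

Since $\varepsilon\ge\Delta_*\ge2/r$, we have

$$
b\le\min(r,2\varepsilon r),\qquad p/(8b)\le m\le k/4,\qquad \sigma^2\le1/(10\ell).
$$

Let $U_j,G_j$, $1\le j\le m$, be independent standard normal variables, and put $x_j=(1-\sigma^2)^{1/2}U_j$. Block $j$ consists of $b$ null statistics equal to $x_j+\sigma G_j$ and $b$ equal to $x_j-\sigma G_j$.

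At least $p/2$ coordinates remain. Split them into $k-m$ groups of size at least $\lfloor p/(2k)\rfloor\ge p/(4k)$. Within each group the noise is a single new standard normal variable. Give $r$ of these coordinates a mean so large that all $r$ are rejected with probability at least $3/4$. The others are null.

The nonzero eigenvalues of $\Sigma$ are the $k-m$ group sizes, $m$ copies of $2b(1-\sigma^2)$, and $m$ copies of $2b\sigma^2=p/(5k)$. The last value is strictly the smallest. So the $k$ principal factors are independent of the $G_j$.

At $t=r/p\le1/4$, the normal tail bounds give $z>1$, $c\ell\le z^2\le2\ell$ and $\phi(z)\ge zt/2$. As $z^2\sigma^2\le1/5$, the density of $x_j$ on $[0,z]$ is at least $c\phi(z)$. Thus $\Omega_j=\{z-\sigma\le x_j\le z-\sigma/2\}$ satisfies

$$
mP(\Omega_j)\ge c\,m\sigma t\sqrt\ell\ge c\,\varepsilon^{-3/2}\Delta_*^{1/2}.
$$

These events are independent and $\varepsilon^{-3/2}\Delta_*^{1/2}\le1$. So their union has probability at least $c\,\varepsilon^{-3/2}\Delta_*^{1/2}$.

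Condition on $j$ being the first index for which $\Omega_j$ occurs. Let $V_0$ count the false discoveries outside block $j$. Each earlier block is conditioned on an event of probability at least $1/2$, so $V_0$ has conditional mean at most $2pt=2r$. Hence, with conditional probability at least $1/2$, we have $V_0\le8r$ and all signals are rejected.

On this event, condition further on every variable except $G_j$. This fixes $\psi(W)$. If $|G_j|<1/2$ then $V=V_0$, and if $|G_j|\ge1$ then $V\ge V_0+b$. The values of $\mathrm{FDP}=V/(V+r)$ in the two cases differ by at least

$$
\frac{br}{(9r)(10r)}\ge\frac{\varepsilon}{90}.
$$

Each case has probability above $0.3$, and throughout one of them the error is at least $\varepsilon/180$. In both cases $R\ge r$. ∎

**Proof of Theorem 3(i):** By monotonicity, (C1) is equivalent to $\sum_j(j\theta_{2^j})^{1/2}<\infty$. Fix $\varepsilon\in(0,1)$ and put $h_j=2(j\theta_{2^j})^{1/2}/\varepsilon$, so that $\sum_jh_j<\infty$.

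Take $\omega_i=1$ for all $i$, or $\omega_i=I(\mu_i=0)$. For $2^j\le p<2^{j+1}$, let $J=\{i\le p:\sigma_i\le h_j\}$ and let $J'$ contain the other indices up to $p$.

The correlation matrix of $(K_i)_{i\in J'}$ is $\preceq\kappa I$ with $\kappa=p\theta_{2^j}/h_j^2=p\varepsilon^2/(4j)$. We turn (6) into a tail bound, as Han & Zhang (2026) do in another setting. By (6) and Hoeffding's lemma, $E(e^{uD_{J'}}\mid W)\le e^{p\kappa u^2/8}$ for real $u$. Therefore

$$
P(|D_{J'}|>\varepsilon p)\le2e^{-8j}.
$$

The norm $\|K_J\|_2$ has mean at most $h_j\sqrt p$, and it is a $\sqrt\lambda$-Lipschitz function of a standard normal vector. Gaussian concentration gives

$$
P(\|K_J\|_2>2h_j\sqrt p)\le\exp\{-h_j^2/(2\theta_{2^j})\}\le e^{-2j}.
$$

Both bounds are summable over $p$. By the Borel–Cantelli lemma, almost surely neither event occurs for large $p$. Then at most $4\varepsilon^2p$ indices in $J$ have $|K_i|>h_j/\varepsilon$.

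Suppose $i\in J$, $|K_i|\le h_j/\varepsilon$ and $\big||Z_i|-z\big|>2h_j/\varepsilon$. Then $|\mu_i+\eta_i|$ lies on the same side of $z$ as $|Z_i|$, at distance greater than $h_j/\varepsilon$. Chebyshev's inequality gives $|I_i-q_i|\le\varepsilon^2$. Consequently, for large $p$,

$$
|D|\le(\varepsilon+5\varepsilon^2)p+N_j,\qquad N_j=\#\big\{i<2^{j+1}:\big||Z_i|-z\big|\le2h_j/\varepsilon\big\}.
$$

The count $N_j$ does not involve the decompositions, and it is the same for all $p$ in the dyadic range. Since $E(2^{-j}N_j)\le7h_j/\varepsilon$ is summable, $2^{-j}N_j\to0$ almost surely. Letting $\varepsilon\downarrow0$ along a sequence proves both limits for the counts. The last claim follows from $R|\mathrm{FDP}-F|\le|V-\tilde V|+|R-\tilde R|$. ∎

**Proof of Theorem 3(ii):** The construction makes the discarded eigenvector visit exponentially many directions within a dyadic range of $p$.

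*Step 1: choice of stages.* Put $\vartheta_j=\min(\theta_{2^{j+1}},j^{-3})$. Then $\sum_j(j\vartheta_j)^{1/2}=\infty$. This follows from the failure of (C1) if $\vartheta_j=\theta_{2^{j+1}}$ for all large $j$. Otherwise $\vartheta_n=n^{-3}$ for infinitely many $n$, and for each such $n$ the terms with $n/2<j\le n$ sum to at least $c$.

Call $j$ active if $\vartheta_j\ge j^{-4}$. The series still diverges over active $j$.

*Step 2: the sequence.* We construct $X_i=Z_i-\mu_i$ as unit vectors in a Hilbert space of centered, jointly Gaussian variables. The operator $T_p=\sum_{i\le p}X_i\otimes X_i$ has the same nonzero eigenvalues as the correlation matrix $\Sigma_p$. Its corresponding unit eigenvectors are the principal factors.

Fix a large $j_0$, and let the $X_i$ with $i<2^{j_0}$ all be equal. Stage $j\ge j_0$ consists of the indices $2^j\le i<2^{j+1}$. Choose a space $\mathcal O_j$ of dimension $j^3$ containing all earlier $X_i$. In the first half of the stage, the $X_i$ cycle through an orthonormal basis of $\mathcal O_j$.

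If $j$ is active, put

$$
d=\lfloor j/2\rfloor,\qquad\tau=\lfloor2^{j-3}\vartheta_j\rfloor,\qquad\sigma^2=\tau/2^{j-2}.
$$

Take orthonormal $U,G_0,\dots,G_d$ orthogonal to $\mathcal O_j$, and let $\mathcal G$ be the span of $G_0,\dots,G_d$. Append the following null statistics, in order:

- (a) $2^{j-3}$ copies of each of $X_\pm=(1-\sigma^2)^{1/2}U\pm\sigma G_0$;
- (b) $\tau$ copies of each of $G_1,\dots,G_d$;
- (c) for each $s\in\{-1,1\}^d$ in turn, an orthonormal basis of $\mathcal G$ whose last element is $H_s=2^{-1/2}\big(G_0+d^{-1/2}\sum_{l=1}^ds_lG_l\big)$.

Since $2^d\le\tau$, parts (b) and (c) contain $O(2^j/j^2)$ statistics, so they fit in the stage. In every stage, fill the unused indices by cycling through the basis of $\mathcal O_j$ again. All statistics outside (a)–(c) receive the mean $\mu_i=i$. The construction can continue because $j^3+d+2\le(j+1)^3$.

For large $p$, at least $p/3$ of the first $p$ statistics are signals. By the Borel–Cantelli lemma, almost surely only finitely many signals are not rejected. So the number $S=R-V$ of true discoveries is eventually at least $p/4$.

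*Step 3: the factors.* Let $p(j,s)$ be the index just before $H_s$ is appended as the last element of its basis. Put $k_p=\operatorname{rank}\Sigma_p-1$ at these indices, and $k_p=\operatorname{rank}\Sigma_p$ elsewhere. Then $k_p\sim(\log_2p)^3$, and $A_p=0$ except at the indices $p(j,s)$.

At $p=p(j,s)$, the operator $T_p$ is block diagonal on $\mathcal O_j\oplus\operatorname{span}(U)\oplus\mathcal G$. Its eigenvalues on $\mathcal O_j$ are at least $\lfloor2^{j-1}/j^3\rfloor$, and its eigenvalue on $U$ is $2^{j-2}-\tau$. On $\mathcal G$ it equals

$$
(\tau+n+1)I-H_s\otimes H_s,
$$

where $n<2^d$ is the number of bases already completed in (c). The smallest nonzero eigenvalue is therefore $\tau+n\le2^{j-2}\vartheta_j$. It is simple, with eigenvector $H_s$. Hence

$$
K_i=\operatorname{Cov}(X_i,H_s)H_s,\qquad \|A_p\|_F=\tau+n\le p\theta_p .
$$

Only the statistics in (a)–(c) of stage $j$ can have nonzero residuals.

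*Step 4: failure of convergence.* For active $j$, let $\Omega_j$ be the event

$$
|G_0|\le1,\qquad\sum_{l=1}^d|G_l|\ge0.7d,\qquad z-\frac{\sigma\sqrt d}4\le(1-\sigma^2)^{1/2}U\le z-\frac{\sigma\sqrt d}8 .
$$

We have $E|G_l|>0.7$ and $\sigma\sqrt d\to0$. So $P(\Omega_j)\ge c_t(j\vartheta_j)^{1/2}$ for large $j$, where $c_t>0$ depends only on $t$. The $\Omega_j$ are independent, so almost surely infinitely many occur.

On $\Omega_j$ with $j$ large, take $s_l=\operatorname{sign}(G_l)$ and $p=p(j,s)$. Both $X_+$ and $X_-$ lie in $(0,z)$, so no statistic in (a) is rejected. The factor part of $X_-$ is

$$
X_-+\sigma H_s/\sqrt2\ge z+\sigma(0.1\sqrt d-1.5)\ge z,
$$

so each copy of $X_-$ has $q_i\ge1/2$. It follows that $\tilde V-V\ge2^{j-4}-O(2^j/j^2)\ge p/64$. The signals have zero residuals, so $\tilde R=\tilde V+S$. Therefore

$$
F-\mathrm{FDP}=\frac{S(\tilde V-V)}{R\tilde R}\ge\frac1{256}
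$$

for infinitely many $p$, almost surely. ∎

**Proof of Proposition 1:** Given $W$, the function $\tilde R$ is nonincreasing and piecewise smooth in $z$, with derivative $-f$. A change of variables on each piece gives

$$
\int_0^\infty fM^{-3/2}\,dz\le\int_0^\infty\max(s,r)^{-3/2}\,ds=3r^{-1/2}.
$$

Now integrate (11) over $z$. ∎

**Proof of Proposition 2:** Assume $\varrho>0$ and $x\ge1$, and take $D$ as in (9). Put $h=\varrho^{2/5}$ and $y_i=v_i^{1/2}$. For $\sigma_i>0$, the variable $u_{i\pm}$ is normal with variance $a_i^2-1$, so $Ee^{-u_{i\pm}^2/4}\le\sqrt2\,\sigma_i$. By (7), $Ev_i\le Ey_i\le3\sigma_i$. Thus the indices with $\sigma_i\le h$ contribute to $D$ a term with mean absolute value at most $6hp$.

For $l\ge0$ let $h_l=2^lh$, $J_l=\{i:h_l<\sigma_i\le2h_l\}$ and $m_l=x2^{l/5}$. The event $\Omega_l=\{\sum_{i\in J_l}y_i\le m_lh_lp\}$ depends only on $W$, and $P(\Omega_l^c)\le6/m_l$.

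Write $y=(y_i)_{i\in J_l}$ and $Q=E[yy^TI(\Omega_l)]$, and let $y'$ be an independent copy of $y$. On $\Omega_l$ we have $y^Ty'\le m_lh_lp$. Hence

$$
\|Q\|_F^2\le E\big[(y^Ty')^2I(\Omega_l)\big]\le m_lh_lp\,E(y^Ty')\le36\,m_lh_l^3p^2 .
$$

The second bound in Lemma 1 now gives

$$
E\big[D_{J_l}^2I(\Omega_l)\big]\le h_l^{-2}\|A\|_F\|Q\|_F\le6\,m_l^{1/2}2^{-l/2}h^2p^2 .
$$

Therefore $P(|D_{J_l}|>xhp2^{-l/10})\le12x^{-1}2^{-l/5}$. Summing over $l$ gives $P(|D|>Cxhp)\le C/x$, and rescaling $x$ proves the inequality.

For sharpness, use the construction in the proof of Theorem 2 with $r=p/4$, $\varepsilon=\Delta_*^{1/3}$ and $k=\lfloor p^{6\delta/5}/2\rfloor$. There $m\asymp k^{1/3}$, so $\varrho=\sqrt m/(5k)\asymp k^{-5/6}\asymp p^{-\delta}$. With probability bounded below, $R\ge p/4$ and the error is at least $ck^{-1/3}\asymp p^{-2\delta/5}$. The same holds for $\tilde V/R$, because the two cases in that proof change $V$ by at least $b$ and leave $\tilde V$ fixed. ∎

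**Proof of Proposition 3:** The mean of $f$ is a sum of at most $2p$ values of $\phi$, so $Ef\le p$. Lemma 2 gives $P(|V-\tilde V|>\varepsilon p)\le6\varepsilon^{-3/2}(\lambda/p)^{1/2}$, which proves sufficiency.

For necessity, let $B=\Sigma-A$, and let $c_m$ be the orthonormal Hermite coefficients of $I(|\cdot|\ge z)$. In particular $c_2=\sqrt2\,z\phi(z)>0$. The variance of $\tilde V$ is the covariance of two copies of $V$ that are independent given $W$. With $i,j$ ranging over the true nulls,

$$
E(V-\tilde V)^2=\sum_{m\ge1}c_m^2\sum_{i,j}(\Sigma_{ij}^m-B_{ij}^m)\ge c_2^2\sum_{i,j}A_{ij}^2\ge c_2^2(\lambda^2-2pp_1).
$$

The first inequality uses $\Sigma^{\circ m}-B^{\circ m}\succeq A^{\circ m}\succeq0$, a consequence of the Schur product theorem. The second uses $|A_{ij}|\le1$ and $\|A\|_F\ge\lambda$. Since $(V-\tilde V)/p$ is bounded, convergence in probability implies convergence in mean square. Hence $\lambda/p\to0$. ∎
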